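# Convergence Rates of Embedding Procedures for Graphons With Several Sharp Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent-position random graph on $[0,1]$, a sharp boundary in the graphon allows the vertices to be ordered much more accurately than the statistical rate $n^{-1/2}$. Janssen, Lin and Smith contrast this with estimation of the latent positions, which stays at that rate. We ask when the positions can also be estimated faster. Consider a known graphon $f(|x-y|)$, where $f$ is a decreasing step function with jumps at $r_1<\dots<r_m$ and $r_1+r_m<1$. We determine, within a constant factor, the optimal error for recovering the positions up to a rigid motion. It has order $n^{-1/2}$ exactly when all ratios $r_l/r_1$ are rational. For two jumps with a badly approximable ratio it has order $\sqrt{\log n}/n$, and for three or more typical jumps it has order $1/n$.

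## 1. Introduction

This paper studies how accurately the latent positions of a one-dimensional random graph can be estimated. The motivation comes from seriation. An archaeologist who records which styles of pottery are found together may hope to put the styles in chronological order. A more ambitious goal is to say how much time separates them. We call this the *embedding* problem.

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. It generates a graph $G$ on $[n]$ in two steps:

1. Draw independent uniform *latent positions* $U_1,\dots,U_n\in[0,1]$.
2. Join each pair $i,j$ independently with probability $w(U_i,U_j)$.

The graphon is *Robinson* if $w(x,y)$ does not increase as $y$ moves away from $x$.

For Robinson graphons with a sharp boundary, such as $p\mathbf 1\{|x-y|\le r\}$, Janssen and Smith [12] recover the ordering at rate $n^{-1+\epsilon}$. Janssen, Lin and Smith [11] give the rate $n^{-1/(1+\alpha)+\epsilon}$ for boundaries with decay exponent $\alpha<1$. Both papers stress that this gain does not carry over to the positions. Indeed, even its exact rank leaves a typical position uncertain by about $n^{-1/2}$.

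A boundary at distance $r$ carries more than order information, however. It acts as a ruler of length $r$. We ask whether several such rulers can remove the $n^{-1/2}$ uncertainty.

### 1.1. Main Contributions

Fix radii $0=r_0<r_1<\dots<r_m<r_{m+1}=1$ and levels $1\ge p_1>\dots>p_{m+1}\ge0$, all known. We study the Robinson graphon
$$
w(x,y)=p_l\qquad\text{when } r_{l-1}<|x-y|\le r_l. \tag{1.1}
$$
The example with $\alpha=0$ in [11] is the case $m=1$, $p_2=0$.

**Definition 1.1 (Embedding Error).** The optimal embedding error $R_n$ is given by
$$
R_n^2=\inf_{\hat U}\ \mathbb E\min_{\sigma=\pm1,\ t\in\mathbb R}\ \frac1n\sum_{i=1}^n(\hat U_i-\sigma U_i-t)^2,
$$
where the infimum is over all estimators based on $G$.

#### The Optimal Rate

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and set
$$
\theta_l=\frac{r_l}{r_1},\qquad M_k^2=k^2+n^2\sum_{l=2}^m\langle k\theta_l\rangle^2,\qquad \Sigma_n=\frac1n\sum_{k\ge1}\frac1{M_k^2}.
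$$

**Theorem 1.2.** *If $r_1+r_m<1$, then $R_n^2=\Theta(\Sigma_n)$.*

No arithmetic condition is imposed on the radii. The $k$th term of $\Sigma_n$ comes from a deformation of $[0,1]$ with period $r_1/k$. The first ruler cannot detect this deformation, and the $l$th detects it only in proportion to $\langle k\theta_l\rangle$.

#### Dependence on the Radii

**Theorem 1.3.** *Suppose that $r_1+r_m<1$.*

1. *If every $\theta_l$ is rational, in particular if $m=1$, then $R_n=\Theta(n^{-1/2})$. Otherwise $R_n=o(n^{-1/2})$.*
2. *Let $m=2$ and $q_n=\min_kM_k$. Then*
$$
R_n=\Theta\Big(\frac{\sqrt{\log n}}{n}+\frac1{q_n\sqrt n}\Big).
$$
*If $\theta_2$ is badly approximable, then $R_n=\Theta(\sqrt{\log n}/n)$. If $\theta_2$ is irrational with irrationality exponent $\omega\in[2,\infty]$, then*
$$
\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac12-\frac1\omega .
$$
3. *If $m\ge3$, then $R_n=\Theta(1/n)$ for almost every choice of radii.*

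For example, the radii $(1/5,\,3/10)$ give the rate $n^{-1/2}$, while $(1/5,\,\sqrt2/5)$ give $\sqrt{\log n}/n$.

The three rates have a geometric explanation. The rulers link the vertices into a network that resembles an $m$-dimensional discrete torus with $n$ sites, and $n^2R_n^2$ behaves like its mean effective resistance. For a well-proportioned torus this has order $n$, $\log n$ and $1$ in dimensions one, two and at least three.

#### The Length Condition

The condition $r_1+r_m<1$ holds whenever all radii are below $1/2$, as in [11]. For two boundaries it is the correct threshold.

**Theorem 1.4.** *If $m=2$ and $r_1+r_2>1$, then $R_n=\Omega(n^{-1/2})$ for every value of $\theta_2$.*

### 1.2. Related Work

The closest statistical papers are [11, 12]. Section 6 of [12] gives a lower bound of order $n^{-1/2}$, up to logarithms, for positions in a broad class of models. Chen, Kannan and Khanna [4] also find positions harder to recover than order, in a model on a long segment. Giraud, Issartel and Verzelen [9] obtain the optimal localization rate $\sqrt{\log n/n}$ for a nonparametric one-dimensional class.

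In the plane, Dani, Díaz, Hayes and Moore [6] reconstruct sufficiently dense geometric graphs with error $O(\sqrt{\log n/n})$ after rescaling to the unit square. Huang, Jiradilok and Mossel [10] go below the volumetric scale $n^{-1/d}$ on manifolds. We know of no earlier rate below $n^{-1/2}$ for i.i.d. positions on an interval, and of no earlier embedding rate that depends on Diophantine approximation.

There are two qualitative predecessors. Angel and Spinka [1] study infinite geometric graphs on dense subsets of a circle. They show that the graph determines the positions when the ratio of circumference to radius is irrational, and typically does not when it is rational. Theorem 1.3(1) is a statistical counterpart of this dichotomy. Chuangpishit, Ghandehari and Janssen [5] use compositions of boundary maps to constrain embeddings of finite-valued graphons, and the walks in Lemma 3.6 are such compositions. Neither paper gives rates. The threshold $r_1+r_2=1$ is that of the Fine–Wilf periodicity theorem [7].

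We also borrow several methods.

- The link between relative measurements and effective resistance is classical; see [2].
- Algorithm 1 uses a bipartite version of the noisy sorting estimator of Braverman and Mossel [3].
- Sample splitting and scale-by-scale refinement are used in the spirit of [11, 12].
- The lower bound is of van Trees type [8]. It moves nearly constrained points together, an idea used for hard-core models by Richthammer [14] and by Miłoś and Peled [13].

### 1.3. Guide to Paper

Section 2 fixes notation and makes two reductions. Section 3 presents the estimator and proves the upper bound. Section 4 proves the lower bound and Theorem 1.4. Section 5 deduces Theorem 1.3.

## 2. Notation

### 2.1. General Notation

Constants $c,C>0$ may depend on $w$ and on the order of any moment being bounded. We always take $n$ large. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $G_{ij}$ for an edge indicator. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$. The terms $k\le n$ show that $\Sigma_n\ge cn^{-2}$.

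It is convenient to work with a single distance. Let
$$
D_n^2=\inf_{\hat d}\ \mathbb E\big(\hat d(G)-|U_1-U_2|\big)^2 .
$$
Allowing randomized estimators does not change this infimum.

**Lemma 2.1.** *We have $D_n^2\le4R_n^2$ and $R_n^2\le CD_n^2+Ce^{-cn}$.*

### 2.2. Main Assumptions

Section 3 uses the following assumption. Section 4 does not need it.

**Assumption 2.2 (Short Rulers).** The graphon has the form (1.1), with $r_1+r_m<1$.

**Lemma 2.3 (Coarse Positions).** *Under Assumption 2.2, fix $\eta>0$ and $O\subset[n]$ with $|O|\ge n/5$. There are estimates $X_i\in[0,1]$ for $i\notin O$, each obtained by applying the same function to $G[O]$ and the edges from $i$ to $O$, such that w.o.p.*
$$
\max_{i\notin O}|X_i-\iota(U_i)|\le\eta .
$$
*Here $\iota$ is the identity or $x\mapsto1-x$, and is determined by $G[O]$ and $(U_j)_{j\in O}$.*

Both lemmas are proved in Appendix A.

## 3. Embedding Algorithm

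Set
$$
\beta=\min\Big\{\frac{1-r_1-r_m}2,\ \min_{0\le l\le m}(r_{l+1}-r_l)\Big\},\qquad \gamma=\min_{1\le l\le m}\frac{p_l-p_{l+1}}2,
$$
and put $\delta=\gamma/1000$, $\tau=\beta/10$ and $\eta=\delta\tau/100$. Split $[n]$ into four nearly equal sets $O,A,H,H'$, and apply Lemma 2.3.

Throughout this section we condition on $G[O]$ and $(U_j)_{j\in O}$, and rename $\iota(U_i)$ as $U_i$. In the analysis we replace $X_i$ by $U_i$ whenever $|X_i-U_i|>\eta$. Our output is bounded, so this changes its risk by at most $Ce^{-cn}$.

We may therefore assume that the pairs $(U_i,X_i)$, $i\notin O$, are i.i.d., with $U_i$ uniform and $|X_i-U_i|\le\eta$. Given these pairs, the edges outside $O$ have their usual law.

### 3.1. Main Embedding Algorithm

A *mark* is a pair $\mu=(a,s)$, where $a$ is a vertex and $s\in\{\pm r_1,\dots,\pm r_m\}$. Its location is $U_\mu=U_a+s$ and its coarse location is $X_\mu=X_a+s$. We call the vertices of $A$ *rulers*, and let $\mathcal M$ be the set of their marks with $X_\mu\in[\beta/2,1-\beta/2]$. Every ruler has a mark in $\mathcal M$.

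The idea is as follows. Distances between marks on the same ruler are known exactly. If marks on two rulers are $O(1/n)$ apart, we can measure their separation with error $O(1/n)$ by counting the vertices between them. We average over many chains of such measurements. The chains are long, so we must control the bias and the correlations of the errors.

We first turn edges into comparisons. Let $\mu=(a,\sigma r_l)$ with $\sigma=\pm1$, and let $b$ be a vertex with $|U_b-U_\mu|<\beta$. The edge $ab$ has probability $p_l$ if $\sigma(U_\mu-U_b)>0$, and $p_{l+1}$ otherwise. Draw a random sign with conditional mean
$$
\sigma\gamma\,\frac{2G_{ab}-p_l-p_{l+1}}{p_l-p_{l+1}}\in[-1,1].
$$
Given the positions, this sign has mean $\gamma\operatorname{sign}(U_\mu-U_b)$. The *score* $Z_{\mu b}=-Z_{b\mu}$ is this sign plus an independent uniform variable on $[-\frac12,\frac12]$, which breaks ties.

**Algorithm 1 (Rank Measurement).** *Input:* the set $H$. *Output:* an integer $\hat N(\mu)$ for each $\mu\in\mathcal M$.

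1. Colour each vertex of $H$ red or blue by a fair coin.
2. For each $z\in\eta\mathbb Z$ within $\eta$ of $[\beta/2,1-\beta/2]$, do the following.
   - Put $s_z=-r_1$ if $z\le1/2$, and $s_z=r_1$ otherwise. The *items* are the blue vertices and the marks $(i,s_z)$ of the red vertices $i$.
   - Let $W_z$ be the set of items with coarse location in $[z-\tau,z+\tau]$.
   - Score the red–blue pairs in $W_z$ as above. Give each pair of equal colour an independent uniform score $Z_{ij}=-Z_{ji}$ on $[-\frac12,\frac12]$.
   - Let $\pi_z$ be the ordering of $W_z$ that maximizes $\sum_{i\text{ after }j}Z_{ij}$.
3. For $\mu\in\mathcal M$, take the $z$ nearest to $X_\mu$. List the blue items of $W_z$ in the order $\pi_z$, and let $P$ be the initial segment that maximizes $\sum_{b\in P}Z_{\mu b}$. Return
$$
\hat N(\mu)=|P|+\#\{b\text{ blue}:X_b<z-\tau\}.
$$

A *link* is a pair $e=(\mu,\nu)\in\mathcal M^2$. If $\mu=(a,s)$ and $\nu=(a',s')$, we regard $e$ as an edge from $a$ to $a'$. It gives the following estimate of $U_{a'}-U_a$:
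$$
Y_e=\frac2{|H|}\big(\hat N(\nu)-\hat N(\mu)\big)-s'+s .
$$
A *routing* $\lambda$ assigns to each ordered pair of distinct rulers $a,b$ a real-valued unit flow $\lambda^{ab}$ from $a$ to $b$ along links. We write $\operatorname{rms}$ for the root mean square over these pairs.

**Algorithm 2 (Distance Estimator).**

1. Run Algorithm 1 on $H$ and on $H'$, obtaining $\hat N$ and $\hat N'$.
2. For $e=(\mu,\nu)$, let $J'_e$ be the integer interval with endpoints $\hat N'(\mu)$ and $\hat N'(\nu)$. Put
$$
F'_\lambda(j)=\operatorname{rms}\sum_{e:\,j\in J'_e}|\lambda_e^{ab}| .
$$
3. Choose a routing $\hat\lambda$ that minimizes the convex function $\sum_jF'_\lambda(j)^4$.
4. Return $\hat d_{ab}=\min\{1,|\sum_e\hat\lambda_e^{ab}Y_e|\}$.

The routing is thus chosen using $H'$, and the measurements are made using $H$.

### 3.2. One-Step Analysis

Let $N(x)$ be the number of blue vertices $b\in H$ with $U_b\le x$, and put
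$$
\zeta_\mu=\hat N(\mu)-N(U_\mu).
$$
We show that $\zeta_\mu$ is usually determined by a few items near $U_\mu$. This gives decay of correlations, and reflection symmetry then removes the bias.

We work in the following *discrete model*. The items are the integers, with independent fair colours. Given the colours, the variables $\xi_{ij}=\xi_{ji}$ are independent. Each is a uniform variable on $[-\frac12,\frac12]$ plus, if the colours differ, an independent sign of mean $\gamma$. The variable $\xi_{ij}$ stands for $Z_{ij}\operatorname{sign}(i-j)$.

The *cost* of an ordering is the sum of $\xi_{ij}$ over its inverted pairs. A finite set $W$ almost surely has a unique ordering $\pi_W$ of least cost.

Put $I(x,L)=\{i\in\mathbb Z:|i-x|\le L\}$. An *$(x,L)$-block* of an ordering is a set $B$ of consecutive entries such that
$$
I(x,L)\subset B\subset I(x,(1+\delta)L),
$$
all earlier entries are less than $x$, and all later entries are greater than $x$.

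#### 3.2.1. Deferred Estimates

**Lemma 3.1.** *For all large $L$ there are events $\mathcal G(x,L)$ of probability at least $1-Ce^{-cL}$, which depend only on the variables within $I(x,2L)$ and are increasing in the $\xi_{ij}$, with the following property. On $\mathcal G(x,L)$, any $\pi_W$ that has an $(x,L)$-block also has a $(y,L')$-block whenever $|y-x|\le L/8$ and $L/4\le L'\le L/2$.*

*Proof.* Put $\epsilon=\gamma\delta/10^4$. Let $\mathcal G(x,L)$ be the event that the following hold within $I(x,2L)$.

- (i) Any $\lceil6\epsilon L\rceil$ consecutive items include at least $2\epsilon L$ of each colour.
- (ii) For every item $i$ and interval $J\not\ni i$, we have $\sum_{j\in J}\xi_{ij}\ge\gamma|J|/2-\epsilon L$.
- (iii) Every ordering of a subset with more than $\epsilon^2L^2$ red–blue inversions has positive cost.

Hoeffding's inequality and union bounds give the probability estimate. For (ii), the summands are i.i.d. with mean $\gamma/2$ given the colour of $i$. For (iii), each of the $e^{O(L\log L)}$ orderings fails with probability at most $e^{-cL^2}$.

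Let $B$ be the block. It is ordered by $\pi_B$, whose cost is at most zero. By (iii), $\pi_B$ has at most $\epsilon^2L^2$ red–blue inversions. Let $P_t$ be its first $t$ entries, let $Q_t$ be the $t$ smallest items of $B$, and put $d_t=|P_t\setminus Q_t|$. Call $t$ *central* if $2\delta L\le t\le|B|-2\delta L$. For other $t$, trivially $d_t\le2\delta L$.

We claim that $d_t\le9\epsilon L$ for central $t$. Suppose not, and let $J$ be the $\lceil6\epsilon L\rceil$ items just above $Q_t$. These are consecutive integers. More than $2\epsilon L$ items of $P_t$ lie above $J$, and more than $\epsilon L$ of them share a colour, say red. They are inverted with every blue item of $J\setminus P_t$, so there are fewer than $\epsilon L$ such blue items.

By (i), $P_t\setminus Q_t$ therefore has more than $\epsilon L$ items of each colour. All of them are inverted with the $d_t$ items of $Q_t\setminus P_t$. This gives more than $\epsilon^2L^2$ red–blue inversions, which proves the claim.

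Now let an item $i$ have true rank $s$ in $B$ and rank $t$ in $\pi_B$. Suppose $t>s$; the other case is symmetric. Moving $i$ to rank $s$ cannot lower the cost, so
$$
\sum_{j\in P_{t-1}\setminus P_{s-1}}\operatorname{sign}(j-i)\,\xi_{ij}\le0 .
$$
The index set differs from $Q_t\setminus Q_s$ in at most $2d_s+2d_t+2$ items. The set $Q_t\setminus Q_s$ lies above $i$, and becomes an interval after removing its $\varrho\le2\delta L+2$ items outside $I(x,L)$. By (ii) and $|\xi_{ij}|\le2$,
$$
\tfrac\gamma2|t-s|\le\epsilon L+4(d_s+d_t+1)+3\varrho. \tag{3.1}
$$
Hence every item is displaced by at most $50\delta L/\gamma=L/20$.

For $i\in I(x,0.8L)$, it follows that $s$ and $t$ are both central and $\varrho=0$. Then (3.1) improves to $|t-s|\le154\epsilon L/\gamma\le\delta L/50$.

Take the entries of $\pi_B$ whose ranks are the true ranks of $I(y,(1+\delta/2)L')$. Since $\delta L'/2\ge\delta L/8$ and $I(y,(1+\delta)L')\subset I(x,0.7L)$, the two displacement bounds show that they form a $(y,L')$-block. ∎

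A mark is modelled by a *probe* at a half-integer $x$. The probe has its own independent variables $\xi_j$, distributed like a red–blue $\xi_{ij}$. Let $P$ be the initial segment of the blue items of $\pi_W$ that maximizes $\sum_{j\in P}\operatorname{sign}(x-j)\xi_j$, and put
$$
\zeta(x,W)=|P|-\#\{j\in W\text{ blue}:j<x\}.
$$

**Lemma 3.2.** *Let $I(x_*,L_*)\subset W\subset I(x_*,(1+\delta)L_*)$, where $W$ may be random but is independent of all the $\xi$ variables given the colours. If $|x-x_*|\le L_*/8$ and $L\le L_*/4$ is a power of two, then*
$$
\mathbb P\big[\zeta(x,W)\ne\zeta(x,I(x,L))\big]\le Ce^{-c\sqrt L}.
$$

*Proof.* We may assume that $L$ is large. Fix a large power of two $L_0$ with $\sum_{2^j\ge L_0}\mathbb P[\mathcal G(y,2^j)^c]\le1/2$. Call a half-integer $y$ *$\ell$-good* if $\mathcal G(y,2^j)$ holds for $L_0\le2^j\le\ell$, and $\xi_{ij}>0$ for all pairs in $I(y,2L_0)$. By Harris's inequality, applied given the colours, this has probability at least $c$ for every $\ell$.

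An interval of length $L/32$ contains $c\sqrt L$ points whose $\sqrt L$-goodness is independent. For these points, the events at scales between $\sqrt L$ and $L$ fail with total probability at most $Ce^{-c\sqrt L}$. So the interval contains an $L$-good point except with probability $Ce^{-c\sqrt L}$.

Except with probability $Ce^{-cL}$, the event $\mathcal G(x_*,L_*)$ and all $\mathcal G(x,2^j)$ with $2^j\ge L$ hold. By Lemma 3.1, $\pi_W$ then has an $(x,L)$-block, as $\pi_{I(x,L)}$ trivially does. Both orderings therefore have $(y,L/2)$-blocks for all $|y-x|\le L/8$.

If such a $y$ is $L$-good, both orderings have a $(y,L_0)$-block. This block is correctly sorted, since all its $\xi_{ij}$ are positive. Thus $y$ is a *cut* of both orderings: all items below $y$ precede all items above it.

Outside an event of probability $Ce^{-c\sqrt L}$, we obtain common cuts $y_0\in[x,x+L/32]$ and $y_1\in[x+L/16,x+L/8]$, with at least $L/100$ blue items between them. We likewise obtain cuts $y_1'<y_0'\le x$. By uniqueness, the two orderings agree between $y_1'$ and $y_1$.

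Condition on everything except the probe's variables. In either ordering, the probe's objective beyond $y_0$ is a random walk with bounded steps of mean $-\gamma$. Except with probability $Ce^{-cL}$, every segment reaching $y_1$ scores less than the segment ending at $y_0$. The same holds on the left. Both maximizers then end between $y_1'$ and $y_1$, where the two objectives differ by a constant. So the two values of $\zeta$ agree. ∎

Let $\mathcal F$ be generated by the positions, coarse positions and edges within $A\cup H'$, together with the randomness used by Algorithm 1 on $H'$. The *cell* of a mark is $k(\mu)=\lceil nU_\mu\rceil\in[n]$.

**Theorem 3.3.** *For $\mu\in\mathcal M$ we have $\mathbb P[|\zeta_\mu|>t\mid\mathcal F]\le Ce^{-c\sqrt t}$. For $\mathcal F$-measurable weights $u_\mu$,*
$$
\mathbb E\Big[\Big(\sum_\mu u_\mu\zeta_\mu\Big)^2\,\Big|\,\mathcal F\Big]\le C\sum_k\Big(\sum_{k(\mu)=k}|u_\mu|\Big)^2. \tag{3.2}
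$$

*Proof.* There are $O(1)$ values of $z$, so it suffices to treat the marks assigned to one $z$. They belong to distinct rulers and hence use distinct edges.

Items of either colour have location density $1$ on $[z-2\tau,z+2\tau]$. Condition on $\mathcal F$, on which items lie in this interval, and on their locations. Their colours remain independent and fair. Number them from left to right, and supply fictitious items and scores where none exist. This gives the discrete model, with $\zeta_\mu=\zeta(x_\mu,W_z)$ for the half-integer $x_\mu$ corresponding to $U_\mu$.

A subinterval of length $t$ contains $\operatorname{Bin}(|H|,t)$ items. So w.o.p. the locations are such that Lemma 3.2 applies to all these marks, with $x_*$ corresponding to $z$ and $L_*=|H|(\tau-2\eta)$. Since $|\zeta(x,I(x,L))|\le L$ and $|\zeta_\mu|\le n$, the tail bound follows.

Reflection about $x$ preserves the law of the discrete model and changes the sign of $\zeta(x,I(x,L))$. This variable therefore has mean zero. For two marks with $g=|x_\mu-x_\nu|\ge4$, choose a power of two $L\in(g/8,g/4]$. Their local variables at scale $L$ are then independent. Lemma 3.2, the tail bound and Hölder's inequality show that the conditional mean of $\zeta_\mu\zeta_\nu$ has absolute value at most $Ce^{-c\sqrt g}$. For $g<4$ this follows from the tail bound alone.

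Averaging over the binomial variable $g$ gives
$$
\big|\mathbb E[\zeta_\mu\zeta_\nu\mid\mathcal F]\big|\le C\exp\big(-c\sqrt{|k(\mu)-k(\nu)|}\big).
$$
The exceptional locations contribute at most $Cn^2e^{-cn}$, which is absorbed in this bound. The right side is summable over the difference of cells, which proves (3.2). ∎

### 3.3. Multistep Analysis

For $e=(\mu,\nu)$, let $J_e$ be the integer interval with endpoints $k(\mu)$ and $k(\nu)$. The true *load* of a routing on cell $k$ is
$$
F_\lambda(k)=\operatorname{rms}\sum_{e:\,k\in J_e}|\lambda_e^{ab}| .
$$
We show that the load controls the error, that $F'_\lambda$ is a good substitute for it, and that some routing has small load.

**Lemma 3.4.** *Every $\mathcal F$-measurable routing satisfies*
$$
\mathbb E\Big[\Big(\operatorname{rms}\Big(\sum_e\lambda_e^{ab}Y_e-(U_b-U_a)\Big)\Big)^2\,\Big|\,\mathcal F\Big]\le\frac C{n^2}\sum_kF_\lambda(k)^2 .
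$$

*Proof.* Fix $a,b$ and drop them from the notation. Put
$$
\Lambda(x)=\sum_{e=(\mu,\nu)}\lambda_e\big(\mathbf 1\{x\le U_\nu\}-\mathbf 1\{x\le U_\mu\}\big),\qquad V_k=\sum_{e:\,k\in J_e}|\lambda_e|.
$$
Since $\lambda$ is a unit flow, the error equals
$$
\Big(\frac2{|H|}\sum_{i\text{ blue}}\Lambda(U_i)-\int_0^1\Lambda\Big)+\frac2{|H|}\sum_{e=(\mu,\nu)}\lambda_e(\zeta_\nu-\zeta_\mu).
$$
The first term is centred, with variance at most $2|H|^{-1}\int\Lambda^2$. Since $|\Lambda(x)|\le V_{\lceil nx\rceil}$, this is at most $Cn^{-2}\sum_kV_k^2$. By (3.2), the second moment of the second term obeys the same bound. Now average over $a,b$. ∎

**Lemma 3.5.** *There are random variables $\Delta_k$, with $\max_k\|\Delta_k\|_p\le C$ for each fixed $p$, such that every routing satisfies*
$$
\sum_kF_\lambda(k)^2\le\Big(\sum_k\Delta_k^4\Big)^{1/2}\Big(\sum_jF'_\lambda(j)^4\Big)^{1/2},\qquad \sum_jF'_\lambda(j)^4\le\sum_k\Delta_k^4F_\lambda(k)^4 .
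$$

*Proof.* Let $\phi(k)$ be the number of blue vertices of $H'$ in $[0,k/n]$. Let $K_k$ be the integer interval from
$$
\min\Big\{\phi(k-1),\ \min_{k(\mu)\ge k}\hat N'(\mu)\Big\}\quad\text{to}\quad\max\Big\{\phi(k),\ \max_{k(\mu)\le k}\hat N'(\mu)\Big\}.
$$
If $k\in J_e$, then $K_k$ meets $J'_e$. Also $\bigcup_{k\in J_e}K_k$ is an interval containing both endpoints of $J'_e$. By Minkowski's inequality,
$$
F_\lambda(k)\le\sum_{j\in K_k}F'_\lambda(j),\qquad F'_\lambda(j)\le\sum_{k:\,j\in K_k}F_\lambda(k). \tag{3.3}
$$
Let $\Delta_k$ be the larger of $|K_k|$ and $\#\{k':K_{k'}\cap K_k\ne\emptyset\}$. Each $j\in K_k$ lies in at most $\Delta_k$ of the intervals. Hence
$$
\sum_kF_\lambda(k)^2\le\sum_jF'_\lambda(j)^2\sum_{k:\,j\in K_k}\Delta_k,\qquad \sum_j\Big(\sum_{k:\,j\in K_k}\Delta_k\Big)^2\le\sum_k\Delta_k^4 .
$$
Cauchy–Schwarz gives the first claim. The second follows by summing $F'_\lambda(j)^4\le\sum_{k:\,j\in K_k}\Delta_k^3F_\lambda(k)^4$ over $j$.

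It remains to bound the moments. Condition on the rulers' positions and coarse positions, and write $\zeta'_\mu$ for the errors of $\hat N'$. A mark in cell $t\le k$ satisfies
$$
\hat N'(\mu)-\phi(k)\le\zeta'_\mu-(\phi(k)-\phi(t)).
$$
Here $\phi(k)-\phi(t)$ is binomial with mean at least $c(k-t)$. By Theorem 3.3 for $H'$, the positive part of the right side has $L^p$ norm at most $Ce^{-c\sqrt{k-t}}$. The lower endpoint of $K_k$ is treated in the same way. The number of marks in a cell has bounded moments, so summing over marks gives $\||K_k|\|_p\le C$.

If $K_k$ meets $K_{k'}$, then $|K_k|+|K_{k'}|\ge|\phi(k)-\phi(k')|$. The probability of this decays faster than every power of $|k-k'|$. Summing the $L^p$ norms of these indicators gives $\|\Delta_k\|_p\le C$. ∎

**Lemma 3.6.** *There is a routing $\lambda^*$, which may depend on the latent positions, with $\max_k\|F_{\lambda^*}(k)\|_8\le C\sqrt{n\Sigma_n}$.*

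*Proof.* We build flows on a discrete torus and then realize its edges by paths of links.

*The torus.* Consider the Cayley multigraph of $\mathbb Z/n\mathbb Z$ with generators $t_1=1$ and $t_l=\lfloor n\theta_l\rfloor$ for $l\ge2$. Let $\psi_v$ be the unit electrical flow from $v$ to the uniform distribution. Diagonalizing the Laplacian, its energy is
$$
\Gamma=\frac1n\sum_{k=1}^{n-1}\Big(\sum_{l=1}^m4\sin^2\frac{\pi kt_l}n\Big)^{-1}.
$$
We have $\langle k\theta_l\rangle\le\langle kt_l/n\rangle+k/n$ for $l\ge2$. So for $k\le n/2$ the inner sum is at least $cM_k^2/n^2$, and $\Gamma\le Cn^2\Sigma_n$.

*Walks.* A *walk* is a sequence $y_0,\dots,y_{2h}\in[0,1]$, where $1\le h\le C$, with steps in $\{\pm r_l\}$ and with all odd-indexed points in $[\beta,1-\beta]$. Any two points of $[0,1]$ congruent modulo $2r_1$ are joined by a walk with steps $\pm r_1$. If they are distinct, move monotonically. If they coincide, step towards $1/2$ and back.

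Put $x_v=(1-r_1-r_m)/2+2r_1v/n$ for $v\in\mathbb Z$. For each torus edge from $v$ to $v'$, with $0\le v,v'<n$, we choose a walk from $x_v$ to within $2r_1/n$ of $x_{v'}$.

- For the generator $1$, walk to $x_{v'}-2r_1/n$, which is congruent to $x_v$ modulo $2r_1$.
- For $t_l$ with $l\ge2$, subtract $r_1$ until the point lies in $[x_0,x_0+r_1)$, and then add $r_l$. Do this twice. Finally, use steps $\pm r_1$ to reach the point of $[x_0,x_0+2r_1)$ congruent to $x_v+2r_l$ modulo $2r_1$.

The second walk stays in $[x_0,x_0+r_1+r_m]\subset[\beta,1-\beta]$, by Assumption 2.2. Its length is even, because its steps $\pm r_1$ add up to a multiple of $2r_1$.

For each grid point $x_u\in[0,1]$, we also fix a walk with steps $\pm r_1$ to $x_{u\bmod n}$.

A bounded number of walks start at each grid point. Each point of a walk from $x_u$ is congruent modulo $r_1$ to $x_u$, $x_u+r_l$ or $x_u+2r_l$. So each interval of length $1/n$ contains $O(1)$ points of these deterministic walks, counted with multiplicity.

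*Paths.* Let $a(y)$ be the ruler nearest to $y$. In a walk, replace each interior even-indexed point $y$ by $a(y)$. Each odd-indexed point $y_i$ then gives a link between the two adjacent rulers, using their marks with offsets $y_i-y_{i-1}$ and $y_i-y_{i+1}$.

For the torus edge $vv'$, take the end rulers to be $a(x_v)$ and $a(x_{v'})$. For a ruler $a$, let $x_u\in[0,1]$ be the grid point nearest $U_a$, and put $v(a)=u\bmod n$. The walk from $x_u$ gives an *access path* from $a$ to $a(x_{v(a)})$.

W.o.p. every point of $[0,1]$ has a ruler within $\beta/4$, and then all these marks belong to $\mathcal M$. In that case, route from $a$ to $b$ along the access path of $a$, then by $\psi_{v(a)}-\psi_{v(b)}$, and then backwards along the access path of $b$. Otherwise route each pair along a single link. This gives loads at most $1$ and contributes at most $Ce^{-cn}$ to the norm.

*Loads.* The counts $n_v=\#\{a:v(a)=v\}$ have bounded moments. The rms flow on a torus edge $g$ is at most
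$$
2\Big(|A|^{-1}\sum_vn_v\psi_v(g)^2\Big)^{1/2}.
$$
By translation invariance, $\sum_v\psi_v(g)^2\le\Gamma$. So this quantity has $L^{16}$ norm at most $C\sqrt{n\Sigma_n}$. The access paths that follow one walk carry total rms flow at most $n_v\sqrt{2/|A|}$. This obeys the same bound, since $\Sigma_n\ge cn^{-2}$.

A link made at an odd-indexed point $y$ can have $k\in J_e$ only if one of two fixed points has no ruler within $|y-k/n|-C/n$. This has probability at most $Ce^{-c|ny-k|}$. By the inequalities of Hölder and Minkowski,
$$
\|F_{\lambda^*}(k)\|_8\le C\sqrt{n\Sigma_n}\sum_ye^{-c|ny-k|}+Ce^{-cn}\le C\sqrt{n\Sigma_n}.\qquad∎
$$

**Theorem 3.7.** *Under Assumption 2.2, $D_n^2\le C\Sigma_n$.*

*Proof.* By Lemma 3.5, the minimality of $\hat\lambda$, and Lemma 3.6,
$$
\mathbb E\sum_kF_{\hat\lambda}(k)^2\le\Big(\mathbb E\sum_k\Delta_k^4\Big)^{1/2}\Big(\mathbb E\sum_k\Delta_k^4F_{\lambda^*}(k)^4\Big)^{1/2}\le Cn^2\Sigma_n .
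$$
The routing $\hat\lambda$ is $\mathcal F$-measurable. By Lemma 3.4, the mean squared error of $\hat d_{ab}$, averaged over pairs, is at most $C\Sigma_n$. By exchangeability, every pair has optimal risk $D_n^2$. ∎

## 4. Lower Bounds

**Theorem 4.1.** *Every graphon of the form (1.1) satisfies $D_n^2\ge c\Sigma_n$.*

Together with Theorem 3.7 and Lemma 2.1, this proves Theorem 1.2.

The hyperplanes $u_i-u_j=r_l$ divide $[0,1]^n$ into convex *chambers*. The conditional law of $G$ is constant on each chamber. Let $\hat d$ be the optimal estimator of $|U_1-U_2|$, and put
$$
e(u)=\mathbb E[\hat d\mid U=u]-|u_1-u_2|,\qquad\mathcal E=\|e(U)\|_2\le D_n .
$$
The first term of $e$ is constant on chambers. As a function of $u_1$, the error $e$ has slope $\pm1$ on each of at most $2mn$ intervals. An interval of length $t$ contributes at least $t^3/12$ to $\int e^2\,du_1$, so
$$
\mathcal E\ge c/n. \tag{4.1}
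$$

Let $g$ be smooth on $[0,1]$, with $|g|\le2$ and $g(0)=g(1)=0$. Put $T_g(u)=(u_1-u_2)(g(u_1)-g(u_2))$, and define
$$
\begin{aligned}
M(g)&=\sup|g'|+n\max_l\sup_{0\le x\le1-r_l}|g(x+r_l)-g(x)|,\\
V(g)&=\iint|x-y|\,(g(x)-g(y))^2\,dx\,dy,\\
B(g)&=\big\|\mathbb E[eT_g\mid U_3,\dots,U_n]\big\|_2 .
\end{aligned}
$$

**Lemma 4.2.** *We have $V(g)\le CM(g)\big(\sqrt n\,B(g)+\mathcal E\big)$.*

*Proof.* Write $M=M(g)$. We construct a vector field that is close to $(g(u_i))_i$ and tangent to every wall of every chamber.

Call $i,j$ *near* if $\big||u_i-u_j|-r_l\big|\le1/(20mn)$ for some $l$. Let $\mathcal C_i$ be the component of $i$ under this relation. A vertex is near a given point with probability at most $1/(5n)$. Counting trees gives
$$
\mathbb P[|\mathcal C_i|\ge s]\le\binom{n-1}{s-1}s^{s-2}(5n)^{1-s}\le C(3/5)^s .
$$
So $|\mathcal C_i|$ has bounded moments.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and compact support in $(-\frac1{20m},\frac1{20m})$. Given $u$, independently

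- *open* each pair $ij$ with probability $\sum_l\chi\big(n(|u_i-u_j|-r_l)\big)$, and
- *pin* each $i$ with probability $\chi(nu_i)+\chi(n(1-u_i))$.

Let $\tilde v_i=0$ if the open component of $i$ contains a pinned vertex. Otherwise let $\tilde v_i=g(u_j)$, where $j$ is the smallest label in that component. Let $v_i(u)$ be the mean of $\tilde v_i$ over these choices.

The field $v$ is smooth. It satisfies $v_i=v_j$ when $u_i-u_j=r_l$, and $v_i=0$ when $u_i\in\{0,1\}$. It is thus tangent to all walls.

The values of $g$ at a near pair differ by at most $CM/n$, and $|g|\le CM/n$ at any vertex that can be pinned. Hence every possible value of $\tilde v_i$ is within $C|\mathcal C_i|M/n$ of $g(u_i)$. At most $|\mathcal C_j|$ of the probabilities vary with $u_j$, each with derivative $O(n)$. Therefore
$$
|v_i-g(u_i)|\le C|\mathcal C_i|M/n,\qquad|\partial_jv_i|\le C|\mathcal C_i|^2M\,\mathbf 1\{j\in\mathcal C_i\}. \tag{4.2}
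$$
Since $v_i$ vanishes on the faces $u_i\in\{0,1\}$, two integrations by parts give
$$
\mathbb E(\operatorname{div}v)^2=\sum_{i,j}\mathbb E[\partial_jv_i\,\partial_iv_j]\le CnM^2 .
$$
Let $S$ be the divergence of the same field built from the vertices $3,\dots,n$ alone. Likewise $\|S\|_2\le C\sqrt nM$. The two fields agree locally in all coordinates outside $\mathcal C_1\cup\mathcal C_2$, so (4.2) gives $\|\operatorname{div}v-S\|_2\le CM$.

Apply the divergence theorem to $eT_gv$ on each chamber. There are no boundary terms, so
$$
\begin{aligned}
&\mathbb E\big[|U_1-U_2|(g(U_1)-g(U_2))(v_1-v_2)\big]\\
&\qquad=\mathbb E[eT_gS]+\mathbb E\big[e\,\big(T_g(\operatorname{div}v-S)+v\cdot\nabla T_g\big)\big].
\end{aligned}
$$
By (4.2), the left side is at least $V(g)-CM/n$. Since $S$ depends only on $U_3,\dots,U_n$, the first term on the right is at most $C\sqrt nMB(g)$. The second is at most $CM\mathcal E$. Now use (4.1). ∎

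*Proof of Theorem 4.1.* Put $h_k(x)=\cos\big(2\pi k(x-\frac12)/r_1\big)$ and $g_k=h_k-h_k(0)$. Then $g_k(0)=g_k(1)=0$ and $M(g_k)\le CM_k$. Each $V(g_k)$ is positive, and $V(g_k)\to1/3$ by the Riemann–Lebesgue lemma. So $V(g_k)\ge c$ for all $k$.

Let $K=c_0/\mathcal E$, with $c_0$ small. Lemma 4.2 gives
$$
B(g_k)^2\ge\frac c{nM_k^2}\qquad\text{whenever }M_k\le K .
$$
Given $U_3,\dots,U_n$, regard $e$ as a function of its first two arguments. The conditional mean of $eT_{g_k}$ is $\int_0^1h_k\Psi$, where
$$
\Psi(x)=\int_0^1(x-y)\big(e(x,y)+e(y,x)\big)\,dy .
$$
The $h_k$ are orthogonal on every interval of length $r_1$. Covering $[0,1]$ by such intervals, Bessel's inequality gives $\sum_kB(g_k)^2\le C\mathcal E^2$. Hence
$$
\Sigma_n\le C\mathcal E^2+\frac1n\sum_{k\ge1}\frac1{\max(k,K)^2}\le C\mathcal E^2+\frac{C\mathcal E}n\le C\mathcal E^2,
$$
where the last step uses (4.1). ∎

*Proof of Theorem 1.4.* Join two points of $[0,1]$ when their distance is $r_1$ or $r_2$. On a circle of length $r_1+r_2$, joined points differ by $\pm r_1$. Each orbit of the rotation by $r_1$ is either finite or visits the arc $(1,r_1+r_2)$ infinitely often in both time directions. So all components are finite.

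Choose a component containing neither $0$ nor $1$. Let $g$ be a sum of identical narrow smooth bumps, one at each of its points. Then $g(x+r_l)=g(x)$ whenever both arguments lie in $[0,1]$. Thus $M(g)$ and $V(g)>0$ do not depend on $n$.

Since $B(g)\le C\mathcal E$, Lemma 4.2 gives $\mathcal E\ge cn^{-1/2}$. Lemma 2.1 completes the proof. ∎

## 5. Applications

We now evaluate $\Sigma_n$ and prove Theorem 1.3. Let $\mathcal N(t)=\#\{k\ge1:M_k\le t\}$. Since $\mathcal N(t)\le t$,
$$
n\Sigma_n=2\int_0^n\mathcal N(t)\,t^{-3}\,dt+O(1/n), \tag{5.1}
$$
with a nonnegative remainder.

### 5.1. Application to Rational Ratios

By dominated convergence, $n\Sigma_n$ tends to the sum of $k^{-2}$ over those $k$ for which every $k\theta_l$ is an integer. This limit is positive exactly when all $\theta_l$ are rational, which proves part 1.

### 5.2. Application to Two Boundaries

Write $\theta=\theta_2$, and let $t\le n$. Some arc of length $t/(2n)$ in $\mathbb R/\mathbb Z$ contains $k\theta$ for at least $t^2/(4n)$ integers $k\in[0,t/2]$. Taking differences gives $\mathcal N(t)\ge t^2/(4n)-1$. Hence $q_n\le3\sqrt n$, and $n\Sigma_n\ge c\log n/n$ by (5.1). Trivially, also $n\Sigma_n\ge q_n^{-2}$.

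For the upper bound, consider the lattice $\{(k,n(k\theta-j)):k,j\in\mathbb Z\}$. It has covolume $n$, and its shortest vector has length $q_n$. Its points lie at spacing $q_n$ on parallel lines at distance $n/q_n$ from each other. So $\mathcal N(t)=0$ for $t<q_n$, and otherwise
$$
\mathcal N(t)\le\Big(\frac{2t}{q_n}+1\Big)\Big(\frac{2tq_n}n+1\Big)\le C\Big(\frac t{q_n}+\frac{t^2}n\Big).
$$
By (5.1), $n\Sigma_n=\Theta(q_n^{-2}+\log n/n)$, as claimed.

If $\theta$ is badly approximable, meaning that $\inf_kk\langle k\theta\rangle>0$, then $M_k^2\ge2nk\langle k\theta\rangle\ge cn$. The logarithmic term then dominates.

The irrationality exponent $\omega$ is the supremum of those $s$ for which $\langle k\theta\rangle\le k^{1-s}$ infinitely often. For $s>\omega$, every $k$ satisfies $M_k\ge\max(k,cnk^{1-s})\ge cn^{1/s}$. For $1<s<\omega$, infinitely many $k$ satisfy $M_k\le2k$ at $n=\lfloor k^s\rfloor$. Thus $\liminf\log q_n/\log n=1/\omega$, which completes part 2.

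### 5.3. Application to Three or More Boundaries

Suppose that, for some $\kappa\in(0,1)$,
$$
\max_l\langle k\theta_l\rangle\ge ck^{-\kappa}\qquad\text{for all }k\ge1. \tag{5.2}
$$
When $m\ge3$, the Borel–Cantelli lemma gives (5.2) with $\kappa=3/4$ for almost all radii.

Consider the integers counted by $\mathcal N(t)$, together with $0$. A positive difference $k$ of two of them has $\max_l\langle k\theta_l\rangle\le2t/n$, and so $k\ge c(n/t)^{1/\kappa}$. Hence $\mathcal N(t)\le Ct(t/n)^{1/\kappa}$, and (5.1) gives $\Sigma_n\le Cn^{-2}$. This proves part 3.

We end with two comments on the scope of the results.

1. The graphon is assumed known, and positions are recovered up to a rigid motion. We have not determined the cost of also learning the radii or the translation.
2. Theorem 1.2 concerns statistical error. The routing step is a convex program, but Algorithm 1 optimizes over orderings, and we claim no bound on its running time.

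## Appendix A. Proofs of the Reductions

*Proof of Lemma 2.1.* Given $\hat U$, estimate $|U_i-U_j|$ by $|\hat U_i-\hat U_j|$. The error is at most the sum of the two position errors. Averaging over pairs gives $D_n^2\le4R_n^2$.

Conversely, let $\hat d_{ij}$ be the optimal distance estimators, and let $\hat U$ minimize $\sum_{i\ne j}(|x_i-x_j|-\hat d_{ij})^2$ over $x\in[0,1]^n$. By the triangle inequality,
$$
Q=\sum_{i,j}\big(|\hat U_i-\hat U_j|-|U_i-U_j|\big)^2\quad\text{satisfies}\quad\mathbb EQ\le4n^2D_n^2 .
$$
Let $x$ and $u$ be the centred versions of $\hat U$ and $U$. Double centring of the squared distance matrices gives $\|xx^T-uu^T\|_F^2\le Q$. On the other hand,
$$
\|xx^T-uu^T\|_F^2\ge\tfrac12|x-u|^2|x+u|^2\ge\tfrac12|u|^2\min_{\sigma=\pm1}|x-\sigma u|^2 .
$$
W.o.p. $|u|^2\ge n/24$, and the loss is always at most $1$. The second inequality follows. ∎

*Proof of Lemma 2.3.* As in [12], we use common neighbours. The kernel $w^{(2)}(x,y)=\int w(x,z)w(y,z)\,dz$ is continuous.

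Its rows are distinct. Indeed, equal rows at $x$ and $y$ force $w(x,\cdot)=w(y,\cdot)$ almost everywhere. Since $r_1<1/2$, the interval on which $w(x,\cdot)=p_1$ determines $x$.

Let $\hat w_{ij}$ be the fraction of $O$ adjacent to both $i$ and $j$. Choose a bijection $j\mapsto X_j$ from $O$ to $\{1/|O|,\dots,1\}$ that minimizes
$$
\max_{j\ne j'\in O}|\hat w_{jj'}-w^{(2)}(X_j,X_{j'})| .
$$
For $i\notin O$, let $X_i$ minimize $\max_{j\in O}|\hat w_{ij}-w^{(2)}(x,X_j)|$ over $x\in[0,1]$. Let $\iota$ be whichever of the two isometries minimizes $\max_{j\in O}|X_j-\iota(U_j)|$.

For fixed $\epsilon>0$, w.o.p. every $\hat w_{ij}$ with $i\ne j$ is within $\epsilon$ of $w^{(2)}(U_i,U_j)$, and the empirical distribution function of $(U_j)_{j\in O}$ is within $\epsilon$ of uniform. It suffices to show that $\max_{i\notin O}|X_i-\iota(U_i)|\to0$ along any sequence of such configurations with $\epsilon\to0$ and $n\to\infty$.

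The bijection given by the true ranks shows that the first minimum tends to zero. Pass to a subsequence on which the sets $\{(U_j,X_j):j\in O\}$ converge to a compact set $S$, and their empirical measures also converge. The limit measure is supported on $S$ and has uniform marginals. Distinct points $(u,x),(u',x')\in S$ satisfy $w^{(2)}(u,u')=w^{(2)}(x,x')$.

Since the rows are continuous and distinct, $S$ is the graph of a bijection. This bijection is continuous because $S$ is compact, and it preserves Lebesgue measure. It is therefore the identity or the reflection, and $\max_{j\in O}|X_j-\iota(U_j)|\to0$.

For $i\notin O$, the choice $x=\iota(U_i)$ now shows that the second minimum tends to zero uniformly in $i$. So the rows of $w^{(2)}$ at $X_i$ and at $\iota(U_i)$ become uniformly close. Compactness and distinctness of the rows finish the proof. ∎
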